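\documentclass[reprint,amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\V}{{\cal V}}
\newcommand{\R}{{\cal R}}
\newcommand{\E}{{\cal E}}
\newcommand{\D}{{\cal D}}
\newcommand{\Lbp}{\Lambda^{({\rm bp})}}
\newcommand{\Eq}{E^{({\rm q})}}
\newcommand{\Ec}{E^{({\rm cl})}}

\begin{document}

\title{Gauges, Spins, and Polynomials for Currents in Multi-Terminal Exclusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symmetric exclusion process on a network is a basic model of noisy transport. Between two reservoirs its current fluctuations are encoded in a function of a single variable. Akkermans, Bodineau, Derrida and Shpielberg asked what replaces their universal formula for this function when there are more reservoirs. We answer the question for networks of arbitrary geometry, with arbitrary rates and any fixed number of reservoirs. We show that the Belief Propagation value of a Gauge Function bounds the joint cumulant generating function of the currents from below on every finite network. We then give a necessary and sufficient condition for the bound to be asymptotically exact, together with all joint cumulants. The condition says that small, weakly attached clusters of sites hold a vanishing share of the energy of an associated classical spin configuration. It holds for lattices with macroscopic contacts in every dimension, for networks of long chains with or without slow bonds, and for point contacts in the plane, where the statistics are those of a star of chains. The proof builds on the fact, used by Chertkov, Chernyak and Maximov, that contraction of edges preserves Bi-Stability. This lets us continue the gauges of the reservoirs to complex values at which the non-equilibrium problem becomes a ground state problem for a Heisenberg ferromagnet.
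\end{abstract}

\maketitle

\section{Introduction}

Lattice gases in contact with reservoirs are a standard testing ground for non-equilibrium statistical mechanics \cite{MFT}. The simplest is the Symmetric Simple Exclusion Process (SSEP), in which neighboring sites exchange their binary occupations. The long-time statistics of its currents are encoded in a Cumulant Generating Function, the top eigenvalue of a matrix whose size is exponential in the number of sites. One would like to replace this eigenvalue by an optimization with a few variables per site, and to know when the replacement is correct.

For a long chain between two reservoirs the answer is proportional to $\operatorname{arcsinh}^2\sqrt\omega$, where $\omega$ is one combination of the two densities and the counting field \cite{DDR,BD04}. The same law governs disordered quantum wires \cite{LLY}. The reduction to $\omega$ holds on every graph with two reservoirs \cite{DG}. Akkermans, Bodineau, Derrida and Shpielberg \cite{ABDS} argued from Macroscopic Fluctuation Theory that the formula for the chain holds in any large domain with large contacts, and supported it numerically for point contacts on a square. The last of their open questions asks for a generalization to more than two reservoirs at unequal densities. In that setting the reduction to one variable is lost.

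The form of the answer has been anticipated in mesoscopic physics. Multi-terminal noise was computed in \cite{SL}, and saddle point prescriptions for all cumulants come from circuit theory \cite{NB}, stochastic path integrals \cite{PJSB} and spin coherent states \cite{TKL}. Slow boundaries, slow bonds and weak contacts were studied in \cite{DHS,SJSS,BD26}. Rigorous large deviation results, such as \cite{BGL}, rest on a hydrodynamic limit, which a general network does not have. We know of no earlier theorem that determines when the saddle point is valid on networks with three or more reservoirs.

Our tools come from inference in graphical models. Following \cite{Gur,AO,SV}, Chertkov, Chernyak and Maximov \cite{CCM} write Belief Propagation (BP) as the extremum of a rational Gauge Function and recover the Partition Function by contracting edges one at a time. Contraction preserves Bi-Stability, a zero-freeness property, and BP is consequently a lower bound. That the SSEP preserves stability is due to Borcea, Br\"and\'en and Liggett \cite{BBL}. Contraction proofs of zero-freeness for the Heisenberg ferromagnet go back to Asano and to Suzuki and Fisher \cite{Asano}. Here we observe that \emph{a reservoir is a frozen gauge}, so that contraction controls the dependence of the currents on all reservoir parameters at once.

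\subsection{Contributions of this manuscript}

We compare the Cumulant Generating Function $\Lambda$ with its BP estimate $\Lbp$ by way of a quantum and a classical ground state energy:
\[
\begin{array}{ccc}
\text{positive gauges}&&\text{Hermitian gauges}\\[2pt]
\Lambda\ \ge\ \Lbp&\quad\xleftarrow{\ \text{analytic continuation}\ }\quad&-\Eq\ \ge\ -\Ec .
\end{array}
\]
The steps are as follows.
\begin{itemize}
\item Write the process as a multi-graph model and show, by elimination of edges, that its Partition Function has no zeros in a fixed complex domain of gauges. (Section \ref{sec:elim}.)
\item Deduce that $\Lambda$ is holomorphic there, with bounds that depend on the network only through its conductance. (Section \ref{sec:holo}.)
\item Prove $\Lambda\ge\Lbp$ on every network, and show that $\Lbp$ continues to $-\Ec$. (Section \ref{sec:bp}.)
\item Bound $\Ec-\Eq$ from both sides in terms of one classical quantity, the Trapped Energy. (Section \ref{sec:herm} and Appendix \ref{app:nec}.)
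\item Conclude that BP is asymptotically exact if and only if the Trapped Energy is negligible. This is the main result, Theorem \ref{th:main}. We apply it to multi-terminal versions of the geometries of \cite{ABDS}. (Section \ref{sec:main} and Appendix \ref{app:lat}.)
\end{itemize}
Section \ref{sec:pre} fixes the notation, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}
\label{sec:pre}

\begin{definition}[Exclusion Network]
A network is a finite connected simple graph with nodes $\V\cup\R$, edges $\E$ and rates $c_e>0$. The elements of $\V$ are sites and the $K\ge2$ elements of $\R$ are reservoirs. No edge joins two reservoirs. Each site carries $\eta_i\in\{0,1\}$, and each edge rings at its rate. When a bulk edge $ij$, with $i,j\in\V$, rings, $\eta_i$ and $\eta_j$ are exchanged. When an edge $ia$ with $a\in\R$ rings, $\eta_i$ is replaced by an independent Bernoulli variable of mean $\rho_a\in(0,1)$. If $Q_a(t)$ is the net number of particles delivered to $a$ by time $t$, the Cumulant Generating Function is
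\[
\Lambda\doteq\lim_{t\to\infty}\frac1t\log\mathbb E\exp\Big(\sum_{a\in\R}\lambda_aQ_a(t)\Big).
\]
\end{definition}

For a function $h$ on the nodes and $e=ij$ we write $\nabla_eh=h_i-h_j$, with an arbitrary fixed orientation. The natural scale of $\Lambda$ is the total effective conductance
\[
\kappa\doteq\sum_{a\in\R}\kappa_a,\qquad
\kappa_a\doteq\min\Big\{\sum_ec_e(\nabla_eh)^2:\ h_a=1,\ h_b=0\ \text{for }b\in\R\setminus a\Big\}.
\]

\subsection{Gauges and Variational Belief Propagation}

A gauge is a pair $g=(x,y)$ of complex numbers with $1+xy\ne0$. It defines the rank one projector
\[
\Pi(g)\doteq\frac1{1+xy}\begin{pmatrix}1&x\\y&xy\end{pmatrix}.
\]
Let $X_{ij}$ exchange the factors $i$ and $j$ of $(\mathbb C^2)^{\otimes\V}$. Given gauges $g=(g_a)_{a\in\R}$ of the reservoirs, put
\begin{equation}
{\cal L}(g)\doteq\sum_{ij\ {\rm bulk}}c_{ij}(X_{ij}-1)+\sum_{ia}c_{ia}\big(\Pi(g_a)_i-1\big),\qquad Z_t(g)\doteq\Tr e^{t{\cal L}(g)}.
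\label{eq:L}
\end{equation}
We work in the domain
\[
\D\doteq\{g:\ \operatorname{Re}x_a>0,\ \operatorname{Re}y_a>0\ \text{for all }a\in\R\}\subset\mathbb C^{2K},
\]
and write $\mathbf 1$ for the point with all $x_a=y_a=1$.

The \emph{positive gauges} are $x_a=e^{\lambda_a}$, $y_a=e^{-\lambda_a}\rho_a/(1-\rho_a)$. For these the $(\eta',\eta)$ entry of $\Pi(g_a)$ is $\rho_a^{\eta'}(1-\rho_a)^{1-\eta'}e^{\lambda_a(\eta-\eta')}$, so ${\cal L}(g)$ is the tilted generator of the process. It is irreducible, $\Lambda$ is its Perron eigenvalue, and $\Lambda=\lim t^{-1}\log Z_t$.

Now give the sites gauges as well. We parametrize a positive gauge by the belief $\beta_i=x_iy_i/(1+x_iy_i)$ and by $\varphi_i=\frac12\log(x_i/y_i)$. On the reservoirs $\beta_a=\rho_a$.

\begin{definition}[Gauge Function and Variational BP, by analogy with \cite{CCM}]
The Gauge Function is $z\doteq\sum_{ij\in\E}c_{ij}\big(\Tr\Pi(g_i)\Pi(g_j)-1\big)$. For positive gauges it equals
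\begin{equation}
z(\beta,\varphi)=\sum_{ij\in\E}c_{ij}\Big(2\sqrt{\beta_i(1-\beta_i)\beta_j(1-\beta_j)}\,\cosh(\varphi_i-\varphi_j)-\beta_i(1-\beta_j)-\beta_j(1-\beta_i)\Big).
\label{eq:z}
\end{equation}
With the gauges of the reservoirs held fixed, the BP estimate is
\begin{equation}
\Lbp\doteq\sup_{\beta\in(0,1)^\V}\ \min_{\varphi\in\mathbb R^\V}z(\beta,\varphi).
\label{eq:bp}
\end{equation}
\end{definition}

The function (\ref{eq:z}) is the coherent state Hamiltonian of \cite{TKL}. For slowly varying gauges, (\ref{eq:bp}) formally reduces to the additivity principle of \cite{BD04}. Since $z$ is strictly convex and coercive in $\varphi$, its minimizer $\varphi^\circ(\beta)$ is unique and continuous in $\beta$. By truncation, its entries lie in $[\min_a\varphi_a,\max_a\varphi_a]$.

\subsection{Hermitian Gauges}

The \emph{Hermitian gauges} are the points of $\D$ where each $y_a$ is the complex conjugate of $x_a$. There $\Pi(g_a)=\frac12(1+n_a\cdot\sigma)$, where $\sigma$ is the vector of Pauli matrices and $n_a$ ranges over the open hemisphere $\{n\in S^2:n^1>0\}$. Since $X_{ij}=\frac12(1+\sigma_i\cdot\sigma_j)$,
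\[
-{\cal L}(g)=H\doteq\frac12\sum_{ij\in\E}c_{ij}(1-\sigma_i\cdot\sigma_j),\qquad\text{with }\sigma_a\doteq n_a\text{ for }a\in\R .
\]
This is the Heisenberg ferromagnet with frozen boundary spins. Its lowest eigenvalue is denoted $\Eq$. For a vector-valued function $N$ on the nodes and $B\subset\E$, let
\[
W_B(N)\doteq\frac14\sum_{e\in B}c_e|\nabla_eN|^2,\qquad W\doteq W_\E .
\]
The classical energy $\Ec$ is the minimum of $W$ over $S^2$-valued functions equal to $n_a$ on $\R$. This is the minimum of $\langle H\rangle$ over pure product states, so $0\le\Eq\le\Ec$.

\section{Elimination of Edges}
\label{sec:elim}

Let $\mathbb H$ be an open half-plane with $0$ on its boundary. Our variables are of two kinds, outgoing ($u$ and $x$) and incoming ($v$ and $y$).

\begin{definition}[$\mathbb H$-Stability]
A polynomial is $\mathbb H$-Stable if it is nonzero whenever all outgoing variables, and the reciprocals of all incoming variables, lie in $\mathbb H$.
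\end{definition}

For the upper half-plane this is the Bi-Stability of \cite{AO,CCM}. For the right half-plane it means that there are no zeros when all real parts are positive. We use the following standard facts \cite{Wag}. If a polynomial has no zeros in a product of open half-planes, then its partial derivatives and its specializations to boundary values either have the same property or vanish identically. By Hurwitz's theorem, the same holds for locally uniform limits.

\begin{lemma}[Contraction, after \cite{AO,CCM}]
\label{lem:contr}
Let $F$ be $\mathbb H$-Stable and affine in an outgoing variable $u$ and in an incoming variable $v$. Then $(1+\partial_u\partial_v)F|_{u=v=0}$ is $\mathbb H$-Stable or identically zero.
\end{lemma}
\begin{proof}
The polynomial $(w+s)F(u+s,1/(w+s))$ has no zeros when $u,w,s\in\mathbb H$ and the other variables lie in their half-planes. Its $s$-derivative at $u=w=s=0$ is the contraction.
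\end{proof}

\begin{lemma}[Exchange Factor]
\label{lem:gate}
For $0<\theta<1$ and every $\mathbb H$, the following polynomial is $\mathbb H$-Stable:
\[
h_\theta(u_1,u_2;v_1,v_2)\doteq(1-\theta)(1+u_1v_1)(1+u_2v_2)+\theta(1+u_1v_2)(1+u_2v_1).
\]
\end{lemma}
\begin{proof}
Put $w_k=-1/v_k\in-\mathbb H$ and $\mu(u)=(u-w_1)/(u-w_2)$. A zero of $h_\theta$ requires $\mu(u_1)/\mu(u_2)<0$. But $\mu(\mathbb H)$ is a disc or a point, and it does not contain $0$. A convex set that omits $0$ cannot contain two points with negative ratio.
\end{proof}

\begin{theorem}[Zero-Free Partition Function, in the spirit of \cite{Asano,BBL}]
\label{th:zero}
\leavevmode
\begin{itemize}
\item[(1)] $Z_t$ has no zeros in $\D$.
\item[(2)] For positive gauges let $\pi>0$ be the right Perron vector of ${\cal L}$. Then $P(u)\doteq\sum_\eta\pi(\eta)\prod_iu_i^{\eta_i}$ has no zeros with all $\operatorname{Im}u_i>0$. Moreover, filling one empty site multiplies $\pi$ by a factor in $[y_-,y_+]\doteq[\min_ay_a,\max_ay_a]$.
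\end{itemize}
\end{theorem}
\begin{proof}
By the Trotter formula, $e^{t{\cal L}}$ is a limit, locally uniform in $g$, of products of gates $(1-\theta)+\theta X_{ij}$ and $(1-\theta)+\theta\Pi(g_a)_i$ with $0<\theta<1$. Give each gate $T$ its own variables and the polynomial $\sum T(\eta',\eta)u^{\eta'}v^\eta$. For the first kind of gate this is $h_\theta$. For the second it is
\[
h_\theta(u,x_a;v,y_a)/(1+x_ay_a).
\]
So a reservoir is an Exchange Factor with one pair of variables frozen at its gauge.

Take the gates as the nodes of a multi-graph. Join each outgoing variable $u$ to the incoming variable $v$ of the next gate at the same site. The operator of Lemma \ref{lem:contr} identifies the two corresponding indices and sums over them.

For (1), also join the last gate at each site to the first, and let $\mathbb H$ be the right half-plane. The product of the numerators is $\mathbb H$-Stable. Eliminating all edges yields the trace of the product of gates, up to the nonzero denominators. This trace is positive at positive gauges, so it has no zeros in $\D$. The same then holds for the limit $Z_t$.

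For (2), feed the first gates with the vector whose polynomial is $\prod_i(1+y_-u_i)$, and let $\mathbb H$ be the upper half-plane. The values $x_a,y_a$ are now boundary values. Eliminate the edges, take the Trotter limit, normalize, and let $t\to\infty$. This gives the claim about zeros. Finally, the nonnegative vectors satisfying the stated ratio bounds form a closed convex cone. It contains the initial vector and is preserved by each $X_{ij}$ and each $\Pi(g_a)_i$, so it contains $\pi$.
\end{proof}

\section{From Partition Function, $Z_t$, to Cumulant Generating Function, $\Lambda$}
\label{sec:holo}

Two facts from complex analysis will be used repeatedly.
\begin{itemize}
\item A family of holomorphic functions on $\D$ is normal if it is bounded at one point and the real parts are locally uniformly bounded above. This follows from the Borel--Carath\'eodory and Montel theorems.
\item \emph{Continuation principle.} Suppose that a sequence from such a family converges on a nonempty relatively open set of positive gauges, or of Hermitian gauges. Then it converges locally uniformly on $\D$, and the limit is determined by its values on that set. Indeed, in suitable complex linear coordinates either set is open in $\mathbb R^{2K}$, so all subsequential limits coincide.
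\end{itemize}

\begin{theorem}[Continuation of $\Lambda$]
\label{th:holo}
The function $\Lambda$ extends holomorphically to $\D$ and equals $-\Eq$ at Hermitian gauges. There is a continuous function $C$ on $\D$, depending only on $K$, such that $\Lambda/\kappa$ belongs to the compact family
\[
{\cal F}\doteq\{F\text{ holomorphic on }\D:\ F(\mathbf 1)=0,\ \operatorname{Re}F\le C\}.
\]
\end{theorem}
\begin{proof}
By (\ref{eq:L}), $e^{t{\cal L}}$ is the expectation of the time-ordered product of the operators $X_{ij}$ and $\Pi(g_a)_i$ over the rings in $[0,t]$. Put a label on each site and let the bulk rings exchange the labels. After the times $0$ and $t$ are identified, the trace of the product factorizes over the closed trajectories of the labels. A trajectory that meets no reservoir contributes $2$. One that meets $a_1,\dots,a_k$ in cyclic order contributes
\[
\prod_{l=1}^k\frac{1+x_{a_{l+1}}y_{a_l}}{1+x_{a_l}y_{a_l}}.
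\]
Factors with $a_{l+1}=a_l$ equal one. Let $w(g)\ge1$ be the largest modulus of such a factor over all pairs of reservoirs. Let $N_a$ count the rings in $[0,t]$ at which a label that last met $a$ meets a different reservoir. At most $|\V|$ factors straddle the identified times, so
\begin{equation}
|Z_t(g)|\le(2w)^{|\V|}\ \mathbb E\,w^{\sum_aN_a}.
\label{eq:Zbound}
\end{equation}

Fix $a$, and let $\eta_i=1$ if the label at $i$ last met $a$, with all $\eta_i=0$ initially. Set $\eta_a=1$ and $\eta_b=0$ on the other reservoirs. Let $h$ be the minimizer defining $\kappa_a$, which takes values in $[0,1]$, and let $s=K\log w$. A ring of $e$ multiplies
\[
Y\doteq\exp\Big(sN_a+s\sum_{i\in\V}(1-h_i)\eta_i\Big)
\]
by $\exp(s\nabla_e\eta\,\nabla_eh)$. Since $h$ is harmonic on $\V$ and $\eta=h$ on $\R$, we have $\sum_ec_e\nabla_e\eta\,\nabla_eh=\kappa_a$. Hence
\[
\sum_ec_e\big(e^{s\nabla_e\eta\nabla_eh}-1\big)\le C(g)\kappa_a,\qquad C(g)\doteq s+s^2e^s,
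\]
and $\mathbb Ee^{sN_a}\le\mathbb EY\le e^{C\kappa_at}$. By H\"older's inequality the expectation in (\ref{eq:Zbound}) is at most $e^{C\kappa t}$.

The domain $\D$ is convex, so by Theorem \ref{th:zero} there is a holomorphic branch of $t^{-1}\log Z_t$ that is real at $\mathbf 1$. Its real part is at most $C\kappa+|\V|\log(2w)/t$. The positive gauges and the Hermitian gauges form connected sets that contain $\mathbf 1$ and on which $Z_t>0$, so the branch is real on both. As $t\to\infty$ it converges to $\Lambda$ on the first set and to $-\Eq$ on the second, and $\Lambda(\mathbf 1)=0$. The continuation principle completes the proof.
\end{proof}

\section{Bi-Stability and the Belief Propagation Bound}
\label{sec:bp}

\begin{theorem}[BP Lower Bound]
\label{th:lower}
For every network and all positive gauges, $\Lambda\ge\Lbp$.
\end{theorem}
\begin{proof}
For $x\in(0,\infty)^\V$ let $\nu_x(\eta)=\pi(\eta)x^\eta/P(x)$, and let $\beta_i$ be the mean of $\eta_i$ under $\nu_x$. Define $y_i(x)$ by $\beta_i=x_iy_i/(1+x_iy_i)$. This equips each site with a gauge $g_i$.

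We evaluate ${\cal L}P=\Lambda P$ at $u=x$ and divide by $P(x)$. The operator $\Pi(g_a)_i$ sends $P$ to $P|_{u_i=x_a}(1+y_au_i)/(1+x_ay_a)$, so it contributes exactly $\Tr\Pi(g_i)\Pi(g_a)$. The operator $X_{ij}$ contributes the $\nu_x$-mean of $(x_j/x_i)^{\eta_i-\eta_j}$. This would be $\Tr\Pi(g_i)\Pi(g_j)$ if $\eta_i$ and $\eta_j$ were independent. The probabilities of $(\eta_i,\eta_j)=(1,0)$ and $(0,1)$ each differ from the independent values by minus the covariance. Thus, for every $x$,
\begin{equation}
\Lambda=z(\beta,\varphi)-\sum_{ij\ {\rm bulk}}c_{ij}\frac{(x_i-x_j)^2}{x_ix_j}\operatorname{Cov}_{\nu_x}(\eta_i,\eta_j).
\label{eq:loop}
\end{equation}
A real multi-affine polynomial without zeros in the product of upper half-planes satisfies $P\,\partial_i\partial_jP\le\partial_iP\,\partial_jP$ at all real points \cite{Bra}. So the covariances of distinct sites are nonpositive. Since $\pi$ has full support, every $\beta\in(0,1)^\V$ arises from exactly one $x$. Hence $\Lambda\ge\min_\varphi z(\beta,\varphi)$ for every $\beta$.
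\end{proof}

To continue $\Lbp$ we need a property of the classical energy. It is a discrete form of the uniqueness of harmonic maps into a hemisphere \cite{SS}, with an error term for discarded edges.

\begin{lemma}[Classical Minimizer]
\label{lem:cl}
Let $\delta=\min_an_a^1>0$. The minimizer $n$ defining $\Ec$ is unique, and $n_i^1\ge\delta$ at every site. For every $N:\V\cup\R\to S^3\subset\mathbb R^4$ with $N_a=(n_a,0)$ on $\R$, and every $B\subset\E$,
\begin{equation}
W_{\E\setminus B}(N)\ge\Ec-C_\delta\,W_B(n)^{1/2}\big(\Ec+W(N)\big)^{1/2},
\label{eq:cl}
\end{equation}
where $C_\delta$ depends only on $\delta$.
\end{lemma}
\begin{proof}
Replacing $n_i^1$ by $|n_i^1|$ does not increase $W$, so some minimizer has $p_i\doteq n_i^1\ge0$. At a minimizer, $n_i=F_i/|F_i|$ whenever $F_i\doteq\sum_jc_{ij}n_j$ is nonzero. Positivity of $p$ therefore spreads from $\R$ to all sites. Also $p_i\ge\sum_jc_{ij}p_j/\sum_jc_{ij}$, so $p\ge\delta$ by the minimum principle. At each site, $\sum_jc_{ij}(n_i-n_j)=\mu_in_i$ for some scalar $\mu_i$.

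View $n$ in $\mathbb R^4$ and put $m=N-n$, which vanishes on $\R$. Expanding the squares gives, for $e=ij$,
\[
|\nabla_eN|^2=|\nabla_en|^2+T_e+p_ip_j|\nabla_e(m/p)|^2,\qquad
T_e\doteq2\nabla_en\cdot\nabla_em+\nabla_ep\,\nabla_e(|m|^2/p).
\]
Summation by parts yields $\sum_ec_eT_e=\sum_i\mu_i(2n_i\cdot m_i+|m_i|^2)=0$, because $|N_i|=|n_i|$. So $W(N)\ge W(n)$, with equality only if $m/p$ is constant, that is, $m=0$. This proves uniqueness. It also gives
\[
4W_{\E\setminus B}(N)\ge4\Ec-\sum_{e\in B}c_e\big(|\nabla_en|^2+T_e\big).
\]
Since $|m|\le2$ and $p\ge\delta$, we have $|T_e|\le C'_\delta|\nabla_en|(|\nabla_en|+|\nabla_eN|)$. The Cauchy--Schwarz inequality gives (\ref{eq:cl}).
\end{proof}

\begin{theorem}[Continuation of BP]
\label{th:bpholo}
The function $\Lbp$ extends holomorphically to $\D$, with $\Lbp/\kappa\in{\cal F}$, and it equals $-\Ec$ at Hermitian gauges.
\end{theorem}
\begin{proof}
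Replace each site by $M$ copies, each bulk edge by the $M^2$ edges between copies with rates $c_{ij}/M^2$, and each reservoir edge by $M$ edges with rates $c_{ia}/M$. The new network has the same $\kappa$. Call its Cumulant Generating Function $\Lambda_M$. By Theorem \ref{th:holo} and the continuation principle, it suffices to identify $\lim_M\Lambda_M$ at positive and at Hermitian gauges.

\emph{Positive gauges.} The Perron vector is invariant under permutations of the copies of a site. For $x$ constant on copies, (\ref{eq:loop}) therefore holds for $\Lambda_M$ with the $z$ and the rates of the original network, the covariance being that of one copy of $i$ and one copy of $j$. As before, this gives $\Lambda_M\ge\Lbp$. The total occupation of the $2M$ copies of $i$ and $j$ has nonnegative variance, and all covariances of distinct sites are nonpositive. So the covariance in question is at least $-1/(4M)$.

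Given $(\varphi,y)\in[\min_a\varphi_a,\max_a\varphi_a]^\V\times[y_-,y_+]^\V$, put $x_i=y_ie^{2\varphi_i}$ and $\beta_i=x_iy_i/(1+x_iy_i)$. The continuous map $(\varphi,y)\mapsto(\varphi^\circ(\beta),y(x))$ sends this box into itself, by Theorem \ref{th:zero}(2). At a Brouwer fixed point the first term of (\ref{eq:loop}) is $\min_\varphi z(\beta,\varphi)\le\Lbp$, and $x$ lies in a compact subset of $(0,\infty)^\V$ that does not depend on $M$. Thus $\Lambda_M\le\Lbp+O(1/M)$.

\emph{Hermitian gauges.} This is the classical limit of \cite{Lieb}. The Hamiltonian is $\frac12\sum c_{ij}(1-J_i\cdot J_j)$, where $J_i$ is the average of $\sigma$ over the copies of $i$ and $J_a=n_a$. Product states give $-\Lambda_M\le\Ec$. In a ground state let $b_i=\langle J_i\rangle$ and $N_i=(b_i,\sqrt{1+2/M-|b_i|^2})$, and put $N_a=(n_a,0)$. Since $J_i\cdot J_i\le1+2/M$, the Cauchy--Schwarz inequality gives $\langle J_i\cdot J_j\rangle\le N_i\cdot N_j$. Since $|N_i|\to1$, Lemma \ref{lem:cl} with $B=\emptyset$ gives $-\Lambda_M\ge\Ec-o(1)$.
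\end{proof}

In particular, compactness of ${\cal F}$ shows that $\Ec=O(\kappa)$ for fixed boundary spins, uniformly over networks.

\section{Belief Propagation at Hermitian Gauges}
\label{sec:herm}

For $U\subset\V$, let $c(\partial U)$ be the total rate of the edges leaving $U$, including those that end in reservoirs.

\begin{definition}[Trapped Energy]
Let $\epsilon_e\doteq\frac14c_e|\nabla_en|^2$ be the energy of the edge $e$ in the classical minimizer. For $\ell\ge2$ and a bulk edge $e$, put
\[
\gamma_e(\ell)\doteq\min\{c(\partial U):\ e\subset U\subset\V,\ |U|\le\ell\}.
\]
The Trapped Energy is
\[
\Theta_\ell\doteq\sum_{e\ {\rm bulk}}\frac{\epsilon_e^2}{\epsilon_e+\gamma_e(\ell)}.
\]
\end{definition}

An edge contributes a fixed fraction of its energy to $\Theta_\ell$ exactly when it lies in a small cluster whose attachment to the rest of the network is at most comparable to that energy. We will see that entanglement can lower the energy only in such clusters. The use of monogamy of entanglement to justify product states follows Brand\~ao and Harrow \cite{BH}. Their errors are measured against $\sum_ec_e$. We need errors small compared to $\kappa$, which can be far smaller.

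For a two-qubit state $\varrho$, let $\chi(\varrho)$ be its trace norm distance from the separable states, that is, from the mixtures of pure product states.

\begin{lemma}[Weakly Entangled Edge]
\label{lem:edge}
For $0<\tau<1/5$ there are $\zeta>0$ and a map $N$ from the unit ball of $\mathbb R^3$ to $S^3$, with $N(b)=(b,0)$ for $|b|=1$, such that the following holds. For a two-qubit state $\varrho$ let $b=\langle\sigma\rangle$, $b'=\langle\sigma'\rangle$ and $D=\langle1-X\rangle$. Then
\[
\tfrac14|N(b)-N(b')|^2\le\begin{cases}16\tau^{-2}D&\text{always},\\ D/(1-5\tau)&\text{if }\chi(\varrho)\le\zeta.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $r^2=1+\tau^2$ and $s=\sqrt{r^2-|b|^2}\ge\tau$, and define $s'$ likewise. Let $N(b)$ be the unit vector along $(b,s-\tau)$, a vector of length at least $1-\tau$. Then $|N(b)-N(b')|\le d/(1-\tau)$, where $d$ is the length of $\Delta\doteq(b-b',s-s')$. It suffices to prove that $d^2\le16\tau^{-2}D$ always, and that $d^2\le4(1+3\tau)D$ when $\chi\le\zeta$.

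The midpoint $G=(\bar b,\bar s)$ of $(b,s)$ and $(b',s')$ satisfies $G\perp\Delta$ and $|G|^2=r^2-d^2/4$. In particular $|s-s'|\le|b-b'|/\tau$. For a unit vector $u$, the operator $O=u\cdot(\sigma-\sigma')$ anticommutes with $X$. So $O=AO+OA$ for the projector $A=(1-X)/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\big(u\cdot(b-b')\big)^2\le2D\langle O^2\rangle=4D\big(1-\langle(u\cdot\sigma)(u\cdot\sigma')\rangle\big).
\label{eq:cs}
\end{equation}
Hence $|b-b'|^2\le8D$, and the first bound follows.

A separable state is described by a random pair of unit vectors $(m,m')$ with means $(b,b')$ and with $4D=\mathbb E|m-m'|^2$. The triangle inequality in $L^2$ gives
\[
4D\ge|b-b'|^2+\Big(\sqrt{1-|b|^2}-\sqrt{1-|b'|^2}\Big)^2\ge d^2 .
\]
By uniform continuity we may choose $\zeta\le\tau^2/8$ such that $\chi\le\zeta$ implies $d^2\le4D+6\tau^6$. This settles the case $D\ge\tau^5/2$.

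Now let $D<\tau^5/2$. In a separable state,
\[
\langle(u\cdot\sigma)(u\cdot\sigma')\rangle=\tfrac14\mathbb E\big(u\cdot(m+m')\big)^2-\tfrac14\mathbb E\big(u\cdot(m-m')\big)^2\ge(u\cdot\bar b)^2-D .
\]
If $\chi\le\zeta$, the outer inequality holds up to an error $4\zeta$. Since $D+4\zeta\le\tau^2$, (\ref{eq:cs}) gives
\[
\big(u\cdot(b-b')\big)^2\le4D\big(r^2|u|^2-(u\cdot\bar b)^2\big)\qquad\text{for all }u\in\mathbb R^3 .
\]
Take $(u,0)=\Delta-kG$ with $k=(s-s')/\bar s$. The inequality becomes $d^4\le4Dd^2(r^2+k^2|G|^2/4)$. As $k^2/4\le2D/\tau^4\le\tau$, we obtain $d^2\le4D(1+\tau^2)(1+\tau)\le4(1+3\tau)D$.
\end{proof}

Fix a unit vector $\psi\in(\mathbb C^2)^{\otimes\V}$. Let $\chi_{ij}$ refer to its reduced state on the sites $i,j$. Put $D_e=\frac12\langle1-\sigma_i\cdot\sigma_j\rangle$ for each edge $e=ij$, so that $\langle H\rangle=\sum_ec_eD_e$.

\begin{lemma}[Entangled Edges Lie in Small Clusters]
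\label{lem:mono}
For every $\zeta>0$ there are $\ell$ and $C_\zeta$, depending only on $\zeta$, such that the set $B$ of bulk edges $ij$ with $\chi_{ij}>\zeta$ satisfies $\sum_{e\in B}\gamma_e(\ell)\le C_\zeta\langle H\rangle$.
\end{lemma}
\begin{proof}
The concurrence of a pure two-qubit state with Schmidt coefficients $\cos\alpha,\sin\alpha$ is $\sin2\alpha$. That of a mixed state is the least average concurrence over its decompositions into pure states. Osborne and Verstraete \cite{OV} proved that in any state of many qubits, the squared concurrences between one qubit and each of the others sum to at most one. Dephasing a pure state in its Schmidt basis makes it separable and moves it by $\sin2\alpha$ in trace norm. So $\chi$ is at most the concurrence, by convexity. Each site $j$ therefore has at most $q\doteq\lceil4/\zeta^2\rceil$ partners $k$ with $\chi_{kj}>\zeta/2$.

For a bulk edge $kk'$ not containing $j$, we have $|\chi_{kj}-\chi_{k'j}|\le2\|\psi-X_{kk'}\psi\|\le3\sqrt{D_{kk'}}$. With the convention $\chi_{aj}=0$, the bound $3\sqrt{D_{ka}}$ also holds for a reservoir edge $ka$. Indeed, projecting the site $k$ by $\Pi(g_a)$ and normalizing disentangles it and moves the state by $2\sqrt{D_{ka}}$ in trace norm. (If $D_{ka}=1$ the bound is trivial.) Call an edge \emph{quiet} if $D_e<d_0\doteq(\zeta/(6q+6))^2$.

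Let $ij\in B$. Split $(\zeta/2,\zeta]$ into $q+1$ equal intervals. One of them, $(t,t']$, contains no value $\chi_{kj}$. The set $U_j=\{k\in\V\setminus j:\chi_{kj}>t'\}$ contains $i$ and has at most $q$ elements, and a quiet edge leaving it must end at $j$. Define $U_i\ni j$ in the same way. Then no quiet edge leaves $U_i\cup U_j$. So the connected components $\Gamma_i,\Gamma_j$ of $i,j$ in the graph of quiet edges contain no reservoir, and together they have at most $\ell\doteq2q$ sites. It follows that $\gamma_{ij}(\ell)\le c(\partial\Gamma_i)+c(\partial\Gamma_j)$.

When we sum over $B$, each component occurs at most $2q^2$ times. An edge borders at most two components, and only if it is not quiet. The edges that are not quiet have total rate at most $\langle H\rangle/d_0$. So we may take $C_\zeta=4q^2/d_0$.
\end{proof}

\begin{theorem}[Quantum versus Classical Energy]
\label{th:energy}
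\leavevmode
\begin{itemize}
\item[(1)] For $0<\tau<1/5$ there are $\ell=\ell(\tau)$ and $C(\tau,\delta)$ such that, on every network,
\[
0\le\Ec-\Eq\le5\tau\Ec+C(\tau,\delta)\,(\Ec)^{3/4}\,\Theta_\ell^{1/4}.
\]
\item[(2)] For all $\ell\ge2$ and $A\ge1$ there is $a(\ell,A)>0$ such that, on every network,
\[
\Ec-\Eq\ge a(\ell,A)\big(\Theta_\ell-\Ec/A\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi$ be a ground state. Take $\zeta$ and $N$ from Lemma \ref{lem:edge}, and $B$ and $\ell$ from Lemma \ref{lem:mono}. Put $N_i=N(\langle\sigma_i\rangle)$ and $N_a=(n_a,0)$. For a reservoir edge $ia$ we apply Lemma \ref{lem:edge} to the product of the reduced state at $i$ with the pure state $n_a$, which is separable. We obtain
\[
\Eq\ge(1-5\tau)W_{\E\setminus B}(N),\qquad W(N)\le16\tau^{-2}\Ec .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:mono},
\[
W_B(n)^2\le\Theta_\ell\sum_{e\in B}\big(\epsilon_e+\gamma_e(\ell)\big)\le(1+C_\zeta)\,\Theta_\ell\,\Ec .
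\]
Inserting these bounds in (\ref{eq:cl}) proves (1). Statement (2) is proved with a trial state in Appendix \ref{app:nec}.
\end{proof}

\section{Exactness of Belief Propagation}
\label{sec:main}

\begin{theorem}[Criterion for Exactness of BP]
\label{th:main}
For any sequence of networks with $K$ reservoirs, the following are equivalent.
\begin{itemize}
\item[(a)] $(\Lambda-\Lbp)/\kappa\to0$ for all $(\lambda,\rho)$ in some nonempty open subset of $\mathbb R^K\times(0,1)^K$.
\item[(b)] $(\Lambda-\Lbp)/\kappa\to0$ locally uniformly on $\D$. In particular this holds for all $(\lambda,\rho)$, and every joint cumulant of the currents per unit time equals the corresponding $\lambda$-derivative of $\Lbp$ up to $o(\kappa)$.
\item[(c)] $\Theta_\ell/\kappa\to0$ for every $\ell$ and all boundary spins in the open hemisphere.
\item[(d)] $\Theta_\ell/\kappa\to0$ for every $\ell$ and all $(n_a)_{a\in\R}$ in some nonempty open set of such boundary spins.
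\end{itemize}
\end{theorem}
\begin{proof}
By Theorems \ref{th:holo} and \ref{th:bpholo}, the functions $(\Lambda-\Lbp)/\kappa$ are locally uniformly bounded on $\D$ and equal $(\Ec-\Eq)/\kappa$ at Hermitian gauges. The continuation principle gives (a)$\Rightarrow$(b), and the converse is trivial. If (b) holds, Theorem \ref{th:energy}(2) and $\Ec=O(\kappa)$ give $\limsup\Theta_\ell/\kappa=O(1/A)$ for every $A$, which is (c). Clearly (c)$\Rightarrow$(d). If (d) holds, Theorem \ref{th:energy}(1) gives $\limsup(\Ec-\Eq)/\kappa=O(\tau)$ for every $\tau$, at each point of an open set of Hermitian gauges. The continuation principle then gives (b).
\end{proof}

The criterion can often be checked without finding the minimizer.

\begin{corollary}[Geometric Condition]
\label{cor:geo}
Statement (b) holds if, for every $\ell$, the maximum over bulk edges of $\min(c_e,\kappa)/\gamma_e(\ell)$ tends to zero. This is so in each of the following cases:
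\begin{itemize}
\item[(i)] $\kappa\to0$, and the smallest connected component of the graph on $\V$ formed by the edges of rate at least one has size tending to infinity;
\item[(ii)] all rates equal one, and the smallest degree of a site tends to infinity.
\end{itemize}
\end{corollary}
\begin{proof}
Use $\Theta_\ell\le\Ec\max_e\epsilon_e/\gamma_e(\ell)$, together with $\epsilon_e\le\min(c_e,\Ec)$ and $\Ec=O(\kappa)$. In case (i), eventually $\gamma_e(\ell)\ge1$ for all $e$. In case (ii), $\gamma_e(\ell)$ is at least the smallest degree minus $\ell$.
\end{proof}

Case (i) allows slow bonds and weak contacts, across which the gauges need not vary slowly. Next we give the multi-terminal versions of the two settings in which \cite{ABDS} found the statistics of a chain. The rates are one, and a contact is a set of lattice sites merged into a reservoir, with the rates of parallel edges added. The proofs are in Appendix \ref{app:lat}.

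\begin{corollary}[Macroscopic Contacts]
\label{cor:macro}
Let $d\ge2$, and let $B_1,\dots,B_K$ be disjoint closed balls in the unit torus $\mathbb T^d$. In $(\mathbb Z/L\mathbb Z)^d$, let the contact $a$ consist of the sites in $LB_a$. Then (b) holds as $L\to\infty$, and $L^{2-d}\Lambda$ converges locally uniformly on $\D$. The limit is the holomorphic function whose value at Hermitian gauges is
\[
-\frac14\min\Big\{\int_{\mathbb T^d}|\nabla f|^2:\ f\in H^1(\mathbb T^d;S^2),\ f^1\ge\delta,\ f=n_a\text{ on }B_a\Big\}.
\]
\end{corollary}

\begin{corollary}[Planar Point Contacts Behave as a Star]
\label{cor:star}
Let $\Lambda^{\rm star}_L$ refer to $K$ chains of $L$ edges joining the reservoirs to a common site. Let $\Lambda^{\rm plane}_L$ refer to $(\mathbb Z/L\mathbb Z)^2$ with $K$ one-site contacts whose mutual distances are at least a fixed positive multiple of $L$. Then $L\Lambda_L^{\rm star}$ and $\frac{\log L}{2\pi}\Lambda_L^{\rm plane}$ converge locally uniformly on $\D$ to the same function $\Lambda_\star$. With $\vartheta$ the angle between two vectors, at Hermitian gauges
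\begin{equation}
\Lambda_\star=-\frac14\min_{m\in S^2}\sum_{a\in\R}\vartheta(m,n_a)^2 .
\label{eq:star}
\end{equation}
\end{corollary}

We close this section with three comments.
\begin{itemize}
\item At Hermitian gauges $\omega(g,g')\doteq\Tr\Pi(g)\Pi(g')-1$ equals $-\sin^2(\vartheta/2)$. So (\ref{eq:star}) is the extremum of $\sum_a\operatorname{arcsinh}^2\sqrt{\omega(g,g_a)}$ over a single central gauge $g$. This is the $K$-terminal form of the formula of \cite{DDR,ABDS}. It does not depend on the positions of the contacts.

\item For $K\ge3$ the conductance matrix does not determine the limit. The three-legged star is electrically equivalent to a triangle of chains of length $3L$, for which $L\Ec\to\frac1{12}\sum_{a<b}\vartheta(n_a,n_b)^2$. For orthonormal $n_a$ this is $\pi^2/16\approx0.617$. For the star the limit is $\frac34\arccos^2(1/\sqrt3)\approx0.684$, by convexity of $\arccos^2$. Corollary \ref{cor:geo} applies to both families, so their limits of $L\Lambda$ are different holomorphic functions. They therefore cannot agree on any open set of $(\lambda,\rho)$.

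\item Densities $0$ and $1$ are also covered. Conjugating all the $\Pi(g_a)$ by one matrix does not change $Z_t$. For bounded $\lambda$ and small $s>0$, conjugation by $\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$ turns reservoirs with $\rho_a\in[0,1]$ into positive gauges.
\end{itemize}

\section{Discussion and Path Forward}
\label{sec:disc}

Elimination of edges was used in two half-planes. In the upper half-plane it fixes the sign of the correction to the Gauge Function, as in \cite{CCM}, and makes BP a lower bound. In the right half-plane it keeps the Partition Function away from zero while each reservoir is moved independently to a Hermitian gauge. This takes over the role played for two reservoirs by the reduction to $\omega$. At Hermitian gauges there is a variational principle, and the failure of BP can be traced to entangled pairs of sites. One further consequence is that every limit of $\Lambda/\kappa$ is analytic in $(\lambda,\rho)$, whether or not BP is exact. Thus no sequence of these networks has a dynamical phase transition in its terminal currents at the scale $\kappa$. Several questions remain.

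\begin{itemize}
\item \underline{\bf Rates}: Theorem \ref{th:main} uses compactness and gives no rate of convergence. It would be useful to know the order of the finite-size corrections in Corollaries \ref{cor:macro} and \ref{cor:star}.
\item \underline{\bf Trapped clusters}: When the criterion fails, one may treat the small clusters exactly and apply BP only between them. We expect such a scheme to become exact as the allowed cluster size grows, but we have not proved it.
\item \underline{\bf Finite times}: Theorem \ref{th:zero}(1) holds for every $t$, while Section \ref{sec:herm} concerns ground states only. A time-dependent version would address currents on infinite graphs, another question raised in \cite{ABDS}.
\end{itemize}

\appendix

\section{Trapped Energy Lowers the Quantum Energy}
\label{app:nec}

We prove Theorem \ref{th:energy}(2). Call a bulk edge \emph{trapped} if $\gamma_e(\ell)\le A\epsilon_e$. The other edges contribute at most $\Ec/A$ to $\Theta_\ell$. So it suffices to lower the energy by a fixed fraction of $\sum_{e\ {\rm trapped}}\epsilon_e$.

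For a trapped edge $e$, take a set attaining $\gamma_e(\ell)$. Let $U_e$ consist of the sites that can be reached from $e$ inside this set along edges of rate at least $\epsilon_e$. Note that $c_e\ge\epsilon_e$. Then $|U_e|\le\ell$ and $c(\partial U_e)\le A'\epsilon_e$, where $A'=A+\ell^2$.

\emph{Step 1: one cluster.} Let $H_U$ consist of the terms of $H$ that touch $U=U_e$, with $\sigma_j$ replaced by $n_j$ outside $U$. Its classical minimum $W_U$ is attained at $n|_U$. Comparison with a constant configuration gives $W_U\le A'\epsilon_e$. We claim that some state $\psi_e$ on $U$ has $\langle H_U\rangle\le W_U-a_1\epsilon_e$, where $a_1=a_1(\ell,A)\in(0,1)$.

Otherwise there is a sequence of instances, rescaled to $\epsilon_e=1$, in which the best gain tends to zero. Along a subsequence, $U$ and $e$ are fixed, the spins $n|_U$ and the bounded boundary terms converge, and each internal rate converges in $[0,\infty]$. Call an edge \emph{stiff} if its rate diverges, and call the connected components of the stiff edges \emph{blocks}, counting isolated sites as blocks. Since $W_U\le A'$, the limiting spins are constant on each block. Used as a competitor, they have no energy on stiff edges. By minimality, the energy of $n$ on the stiff edges tends to zero, and
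\[
W_U\to\langle\Omega|H_\infty|\Omega\rangle .
\]
Here $H_\infty$ is the limit of the terms that are not stiff, and $\Omega$ is the product state of the limiting spins. In particular $e$ is not stiff, and it joins two blocks with different spins $m\ne m'$.

Let $\Omega'\perp\Omega$ be the sum of all states obtained from $\Omega$ by reversing one spin in each of these two blocks. Both vectors are symmetric within blocks, so the stiff terms annihilate them. Only the edges between the two blocks contribute to $\langle\Omega'|H_\infty|\Omega\rangle$. Each contributes its rate times the same nonzero number, $-\langle -m|m'\rangle\langle -m'|m\rangle$. Hence some combination of $\Omega$ and $\Omega'$ has energy strictly below $\langle\Omega|H_\infty|\Omega\rangle$, a contradiction.

\emph{Step 2: disjoint clusters.} Go through the trapped edges in order of decreasing $\epsilon_e$, and select $e$ if $U_e$ is disjoint from the sets selected before. Fix a site $k$ and $t>0$, and consider the trapped edges $e'$ with $t<\epsilon_{e'}\le2t$ and $k\in U_{e'}$. Every site of such a $U_{e'}$ has at most $\ell+2A'$ edges of rate at least $t$. The edge $e'$ ends a walk from $k$ of at most $\ell$ steps along such edges through such sites. So there are at most $\ell(\ell+2A')^\ell$ of these $e'$. Summing over $k\in U_e$ and over dyadic scales, a selected edge $e$ and the edges it excludes have total energy at most $2\ell^2(\ell+2A')^\ell\epsilon_e$. The total energy $\Sigma$ of the selected edges is therefore a fixed fraction of that of all trapped edges.

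\emph{Step 3: the trial state.} Keep each selected edge independently with probability $p=a_1/(2A')$. Use $\psi_e$ on the sets $U_e$ that are kept, and the pure states $n_i$ elsewhere. The gains of Step 1 add up, except that an edge $ij$ between two kept sets contributes the extra term
\[
-\tfrac12c_{ij}(\langle\sigma_i\rangle-n_i)\cdot(\langle\sigma_j\rangle-n_j)\le2c_{ij}.
\]
Such an edge lies in the boundary of both sets. The expected energy is thus at most $\Ec-(pa_1-p^2A')\Sigma=\Ec-a_1^2\Sigma/(4A')$. \hfill$\square$

\section{Lattice Examples}
\label{app:lat}

In both corollaries the normalization is comparable to $1/\kappa$, by the standard estimates of lattice conductances \cite{LP}. It is therefore enough to verify the criterion and to find the limit of the normalized $\Ec$. The continuation principle does the rest.

\emph{Proof of Corollary \ref{cor:macro}.} Rescale the lattice into $\mathbb T^d$. Let $G_L$ be the piecewise constant field of difference quotients of the minimizer $n$, so that $\|G_L\|_2^2=4L^{2-d}\Ec$ is bounded. Along a subsequence, the multilinear interpolations of $n$ converge weakly in $H^1$ and strongly in $L^2$ to a map $f_0$ that is admissible in the stated minimum, and $G_L\to\nabla f_0$ weakly.

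Any admissible $f$ is an $H^1$-limit of smooth $S^2$-valued maps with the same values on the balls. To see this, approximate the scalar functions $f^2/f^1$ and $f^3/f^1$ and project back to the sphere. Sampling the smooth maps on the lattice gives $\limsup\|G_L\|_2\le\|\nabla f\|_2$. So $f_0$ is a minimizer, the energies converge, and $G_L\to\nabla f_0$ strongly in $L^2$.

This applies within every subsequence, so the functions $|G_L|^2$ are uniformly integrable. The edges with $\epsilon_e>1/L$, on which $|G_L|^2$ is at least of order $L$, thus carry energy $o(L^{d-2})$. Since $\gamma_e(\ell)\ge1$, we get $\Theta_\ell\le\Ec/L+o(L^{d-2})=o(\kappa)$. \hfill$\square$

\emph{Proof of Corollary \ref{cor:star}.} In both families $\kappa\to0$ and Corollary \ref{cor:geo}(i) applies. Since $\Ec\to0$, neighboring spins of the minimizer become uniformly close. Chords may then be replaced by angles, at the cost of a factor $1+o(1)$. For the star with central spin $m$, the best choice on each leg is the evenly subdivided geodesic, which gives (\ref{eq:star}).

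On the torus, take disjoint squares of side comparable to $L$ centered at the contacts. The resistance between the center and the boundary of such a square is $(1+o(1))\frac{\log L}{2\pi}$ \cite{LP}. For the upper bound, put the spin $m$ outside the squares. Inside the square around $a$, follow the geodesic from $m$ to $n_a$, parametrized by the harmonic potential. The energy is at most $(1+o(1))\frac{2\pi}{\log L}\cdot\frac14\sum_a\vartheta(m,n_a)^2$.

For the lower bound, the Poincar\'e inequality and $\Ec\to0$ give unit vectors $m_L$ such that the mean of $\vartheta_i\doteq\vartheta(n_i,m_L)$ over each square tends to zero. The unit current flow from the center of a square to its boundary delivers $O(1/L)$ to each boundary site. Adding a flow of bounded energy turns it into a flow from the center to the uniform measure on the square. Pairing this flow with $\nabla\vartheta$ gives
\[
\big(\vartheta(n_a,m_L)-o(1)\big)^2\le(1+o(1))\frac{\log L}{2\pi}\sum_{e\ \text{in the square}}(\nabla_e\vartheta)^2 .
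\]
Since $|\nabla_e\vartheta|\le(1+o(1))|\nabla_en|$, summing over $a$ matches the upper bound. \hfill$\square$

\end{document}
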